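\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FER}{\mathrm{FER}}

\begin{document}

\title{Deterministic Coding Theorems for\\ Generalized Reed-Solomon Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zheng and Ma showed that the $p$-ary images of generalized Reed-Solomon~(RS) codes with independent random column multipliers achieve the symmetric capacity of $p$-ary memoryless channels. In this paper, we remove the randomness from the multipliers. Fix $R<C$. Take any field $\F_q$ of size polynomial in $n$, any basis of $\F_q$ over $\F_p$, and any $n$ evaluation points in geometric progression. We compute, in deterministic polynomial time, multipliers for which the image of rate $R$ and length $N$ has maximum-likelihood frame error rate $\exp(-\Omega(N/\log^4N))$ on every aperiodic symmetric channel of capacity at least $C$. Aperiodicity is automatic for prime $p$. For aperiodic asymmetric channels of symmetric capacity at least $C$, the bound holds on average over the cosets. When $\F_q$ has a subfield of suitable size and the basis is compatible with it, a closed formula gives both the multipliers and the coset. These codes achieve the symmetric capacity of every channel whose input letters have distinct output distributions. For an arbitrary maximum distance separable code whose length is at least a large constant times $\log\log q$, we show that $O(\log\log q)$ random bits suffice to choose good multipliers for aperiodic channels. The proofs compare the channel with a block erasure channel and then absorb the remaining randomness into a shift of the evaluation points.
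\end{abstract}

\section{Introduction}

Generalized RS codes are maximum distance separable~(MDS) over a large field $\F_q$. When each symbol is sent as $m=\log_pq$ digits through a noisy $p$-ary channel, nearly every symbol is corrupted, and the distance alone guarantees little. Zheng and Ma~\cite[Theorem~1]{ZM} proved that, at every rate below the symmetric capacity, some generalized RS coset code nevertheless has a $p$-ary image with arbitrarily small frame error rate~(FER) under maximum-likelihood~(ML) decoding. Their proof draws all $n$ column multipliers independently. It uses a number of random bits proportional to the length $N=nm$, and it does not identify a good code. Can one specify the multipliers deterministically? We show that one can.

Random multipliers have a long history. Retter~\cite{Retter} computed the average binary weight enumerator of generalized RS codes, and Thommesen~\cite{Thommesen} obtained the random coding exponent for MDS outer codes with independent random inner codes. Explicit capacity-achieving schemes that use RS codes as components are also known. The Justesen-type concatenations in~\cite{DP,Cheraghchi} rely on redundancy in the inner codes, and the universal polar codes in~\cite{HU} combine many RS codewords with a staircase of polar blocks. In our problem, a single RS codeword has to supply all the redundancy. Independent random affine maps on blocks of digits are used in recent work on Reed-Muller codes as well~\cite{PKCR}. The recent list decoders that reach capacity for RS codes~\cite{BCPZZ,Jeronimo} treat symbol errors or input lists of bounded size, whereas the channels here typically leave $q^{\Omega(1)}$ candidates for each symbol. We know of no published deterministic choice of multipliers for the theorem of~\cite{ZM}.

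The argument in~\cite{ZM} sums over exponentially many codewords, so it needs each of them to be very well randomized. We work with conditional entropy instead. We find a short list of multipliers that, on average, makes the channel almost as informative as an erasure channel of the same capacity, whatever the input distribution. This comparison survives when a whole group of positions shares one random choice from the list. Since a logarithmic number of groups is enough, very few random bits remain. We then arrange the multipliers so that shifting the evaluation points runs through all values of those bits. The RS code is invariant under such shifts, and so one fixed code is at least as good as the average.

Our contributions are the following. The channel conditions are defined in Section~II.
\begin{itemize}
\item Deterministic coding theorem: For every basis, and for evaluation points in geometric progression as in~\cite{ZM}, we compute good multipliers in time $q^{O(1)}$, provided that the gap to capacity is fixed and $m$ is at most a small power of $n$. The multipliers take a bounded number of values. They serve all aperiodic channels above a given symmetric capacity, with an average over cosets if the channel is asymmetric~(Theorem~\ref{thm:main}).
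\item Closed-form codes: For bases compatible with a subfield of suitable size, we write down both the multipliers and the coset. One nested family then achieves the symmetric capacity of every channel with distinct rows~(Theorem~\ref{thm:closed}).
\item Arbitrary MDS codes: For lengths above a constant multiple of $\log m$, one fixed family of $m^{O(1)}$ multiplier vectors works, on average, for every MDS code on aperiodic channels. This includes RS codes with arbitrary evaluation points~(Theorem~\ref{thm:mds}).
\end{itemize}
Our error bounds are weaker than the exponential bound for the random ensemble in~\cite{ZM}. We do not treat periodic channels, which can have positive capacity only when $p$ is not prime. As in the coding theorem of~\cite{ZM}, no efficient decoder is claimed.

Several of our tools adapt known ideas. Lemma~\ref{lem:hybrid} is a variant of the tensorization of the more capable order of K\"orner and Marton~\cite{KM}; see~\cite{Kasai} for a recent use of that order. The two operations in Lemma~\ref{lem:small} are those of Ar\i kan's polarization step~\cite{Arikan}, and one of the inequalities there is a form of the entropy inequality for sums in~\cite{KV}. Code symmetry was used to prove capacity theorems in~\cite{KKMPSU}, by a different mechanism. Lemma~\ref{lem:strong} follows the principle of Tillich and Z\'emor~\cite{TZ} that a large distance forces a sharp threshold.

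Section~II describes the model and states the theorems. Section~III proves them, and Section~IV concludes.

Notation: We write $[n]=\{0,\dots,n-1\}$. Entropy, mutual information and $\log$ are in base $p$, while $\ln$ and $\exp$ are natural. A subscript $<i$ selects the components that precede $i$.

\section{The System Model and the Coding Theorems}

\subsection{Generalized RS Codes}

Let $p$ be a fixed prime power and $q=p^m$. Fix a basis of $\F_q$ over $\F_p$. The $p$-ary image of a word in $\F_q^n$ is the word in $\F_p^N$, $N=nm$, formed by the coordinates of its symbols. Let $\alpha\in\F_q^*$ have order at least $n$. For $1\le k\le n$, $\bm v\in(\F_q^*)^n$ and $\bm a\in\F_q^n$, the generalized RS coset code is
\[
\mathscr C_k(\bm v,\bm a)=\bigl\{(v_iu(\alpha^i)+a_i)_{i\in[n]}:\ u\in\F_q[x],\ \deg u<k\bigr\}.
\]
The code and its image both have minimum distance at least $n-k+1$. The setting of~\cite{ZM} is the case of a primitive $\alpha$ and the basis $1,\alpha,\dots,\alpha^{m-1}$.

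Our deterministic codes all have the following form. Let $\mathcal S=(\varphi_j)_{j\in[\sigma]}$ be a list of affine bijections $\varphi_j(x)=s_jx+b_j$ of $\F_q$, and let $G\ge1$ be an integer. Write a position as $i=g+Gt$ with $g\in[G]$, and put
\begin{equation}\label{eq:address}
j(i)=\lfloor t/\sigma^{g}\rfloor\bmod\sigma,\qquad v_i=s_{j(i)},\qquad a_i=b_{j(i)}.
\end{equation}
Thus $g$ is the address of the base-$\sigma$ digit of $t$ that selects the map. We call the resulting code the \emph{$(\mathcal S,G)$-addressed code}.

\subsection{System Model}

A uniformly chosen codeword is sent, as its $p$-ary image, through a memoryless channel $W$ with input alphabet $\F_p$ and an arbitrary output alphabet. The FER always refers to ML decoding. The \emph{equivocation} is the conditional entropy of the codeword given the channel outputs. The symmetric capacity $I(W)$ is the mutual information for a uniform input. We use three conditions on channels.
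\begin{itemize}
\item $W$ has \emph{distinct rows} if the laws $W(\cdot|x)$, $x\in\F_p$, are pairwise different.
\item $W$ is \emph{aperiodic} if there is no $e\ne0$ such that $W(\cdot|x+e)=W(\cdot|x)$ for all $x$.
\item $W$ is \emph{symmetric} if, for each $e\in\F_p$, some relabeling of the outputs carries $W(\cdot|x)$ to $W(\cdot|x+e)$ for all $x$.
\end{itemize}
A channel with distinct rows is aperiodic. For prime $p$, every channel with $I(W)>0$ is aperiodic, because a nonzero period generates $\F_p$.

The \emph{symmetrized channel} $\overline W$ maps $x$ to $(a,y)$, where $a$ is uniform on $\F_p$ and $y$ has law $W(\cdot|x+a)$. We have $I(\overline W)=I(W)$, and $\overline W$ has distinct rows exactly when $W$ is aperiodic. The FER of a code over $\overline W$ is the average FER of its translates over $W$. If $W$ is symmetric, all translates have the same FER, so $\overline W$ may be replaced by $W$ in the statements below.

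\begin{theorem}\label{thm:main}
Fix rational numbers $0<R<C\le1$. There are a constant $c_0\in(0,1/4)$ and a deterministic algorithm with the following property. Given $\F_q$, any basis over $\F_p$, and a sufficiently large $n\le q-1$ with $m\le n^{c_0}$, the algorithm outputs, in time $q^{O(1)}$, a vector $\bm v\in(\F_q^*)^n$ with at most $30/(C-R)$ distinct entries.

For every aperiodic channel $W$ with $I(W)\ge C$, there are constants $c>0$ and $n_0$, depending only on $W$, $R$ and $C$, such that the image of $\mathscr C_k(\bm v,\bm0)$ satisfies
\begin{equation}\label{eq:main}
\FER\le\exp(-cN/m^4)\qquad\text{over }\overline W
\end{equation}
whenever $n\ge n_0$, $k\le\lceil Rn\rceil$, and $\alpha$ has order at least $n$.
\end{theorem}

The exponent in the running time depends on $p$, $R$ and $C$. For $q\le n^{O(1)}$, the time is polynomial in $N$ and the bound is $\exp(-\Omega(N/\log^4N))$. Taking $m=\lceil\log(n+1)\rceil$ and the best coset recovers~\cite[Theorem~1]{ZM} for all aperiodic channels, and hence for all channels when $p$ is prime.

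The next theorem needs neither a search nor an average over cosets. Let $\ell$ divide $m$, and let $Q=p^\ell$. An \emph{$\ell$-tower basis} consists of all products of an element of a basis of $\F_Q$ over $\F_p$ with an element of a basis $\eta_1,\dots,\eta_{m/\ell}$ of $\F_q$ over $\F_Q$. Let $\mathcal S_\ell$ be the list, in any order, of the $Q(Q-1)$ maps
\begin{equation}\label{eq:Sl}
x\mapsto sx+b(\eta_1+\dots+\eta_{m/\ell}),\qquad s\in\F_Q^*,\quad b\in\F_Q.
\end{equation}

\begin{theorem}\label{thm:closed}
Consider a sequence of parameters with $n\le q-1$, $\ell\mid m$, and
\[
n\to\infty,\qquad \frac{\ell}{\log m}\to\infty,\qquad\frac{\log n}{\ell\log m}\to\infty.
\]
Use any $\ell$-tower basis, and put $G=\lfloor(\log n)/(4\ell)\rfloor$. For every channel $W$ with distinct rows and every $0<R<I(W)$, the image of the $(\mathcal S_\ell,G)$-addressed code of dimension $k\le\lceil Rn\rceil$ has
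\[
\FER\le\exp\bigl(-\Omega(\min\{\ell,G\})\bigr)\to0\qquad\text{over }W.
\]
If $W$ is also symmetric, then $\FER\le\exp(-\Omega(N/m^4))$, and $\bm a$ may be replaced by $\bm0$.
\end{theorem}

For example, one may take $m=\ell^2$ and the full length $n=q-1$. One may also take $m=\ell^{10}$ and $n=p^{\ell^2}$, in which case $n=q^{o(1)}$.

The last theorem assumes nothing about the code except its distance.

\begin{theorem}\label{thm:mds}
Fix rational numbers $0<R<C\le1$. There is a constant $c_1$ with the following property. For all sufficiently large $m$, every basis, and every $n\ge c_1\ln m$, there is a list $\mathcal V$ of $m^{O(1)}$ periodic vectors in $(\F_q^*)^n$, whose repeating patterns can be computed in time $q^{O(1)}$, such that the following holds.

Let $\mathscr C\subseteq\F_q^n$ be any code of minimum distance at least $(1-R)n$, and let $W$ be aperiodic with $I(W)\ge C$. For $\bm v$ uniform in $\mathcal V$, the image of $\{(v_ic_i)_i:\bm c\in\mathscr C\}$ has average FER $O(1/m)$ over $\overline W$. The implied constant depends only on $W$, $R$ and $C$.
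\end{theorem}

In the generality of these theorems, the multipliers cannot be omitted.

\begin{example}
Let $p=4$ with $\F_4=\F_2(\xi)$, and let $m$ be odd. Let $\alpha$ generate $\F_{2^m}^*\subset\F_q$, and put $n=2^m-1$. Then $1,\alpha,\dots,\alpha^{m-1}$ is a basis of $\F_q$ over $\F_4$. On input $x_0+\xi x_1$ with $x_0,x_1\in\F_2$, let $W$ always reveal $x_0$, and let it reveal $x_1$ with probability $1/10$. This channel is symmetric and aperiodic, and $I(W)=0.55$.

Write the message as $u=u_0+\xi u_1$ with $u_0,u_1\in\F_{2^m}[x]$. If $\bm v=\bm1$, only about $N/10$ of the revealed bits depend on $u_1$, which carries $km$ bits. Hence the FER of the ordinary RS code tends to one at every fixed rate above $0.1$. With the same field, basis and evaluation points, Theorem~\ref{thm:main} reaches every rate below $0.55$.
\end{example}

\section{Proof of the Coding Theorems}

\subsection{Comparison With a Block Erasure Channel}

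For a random variable $X$ on $\F_q$, let $W(X)$ denote the output obtained by sending its $m$ coordinates through $W$.

\begin{definition}
A list $\mathcal S=(\varphi_j)_{j\in[\sigma]}$ is \emph{$(\beta,\delta)$-mixing} for $W$ if every random variable $X$ on $\F_q$ satisfies
\begin{equation}\label{eq:mix}
\frac1\sigma\sum_{j\in[\sigma]}I\bigl(X;W(\varphi_j(X))\bigr)\ge\beta H(X)-\delta.
\end{equation}
\end{definition}

The term $\beta H(X)$ is the information delivered by a channel that reveals $X$ with probability $\beta$ and erases it otherwise. The first lemma shows that positions may share their random choices from a mixing list.

\begin{lemma}\label{lem:hybrid}
Let $\mathcal S$ be $(\beta,\delta)$-mixing for $W$, with $\beta\le1$, and let $G$ divide $n'$. Let $\bm X\in\F_q^{n'}$ be a random vector that is determined by any $k$ of its components, where $k/n'\le\beta-\Delta$ and $\Delta>0$. Let $\bm\omega$ be uniform on $[\sigma]^G$ and independent of $\bm X$. For $i\in[n']$ and $g=i\bmod G$, put
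\begin{equation}\label{eq:tri}
j_i=\bigl(\omega_g+f_i(\bm\omega_{<g})\bigr)\bmod\sigma,\qquad Y_i=W(\varphi_{j_i}(X_i)),
\end{equation}
where the $f_i$ are arbitrary integer-valued functions. Then
\[
H(\bm X|\bm Y,\bm\omega)\le n'\bigl(me^{-2G\Delta^2}+\delta\bigr).
\]
\end{lemma}

\begin{proof}
Let $B_g$ be the set of positions congruent to $g$ modulo $G$. Independently for each $g$, and independently of everything else, let $E_g$ equal $\bm X_{B_g}$ with probability $\beta$ and an erasure otherwise. For $0\le g\le G$, define
\[
H_g=H\bigl(\bm X\,\big|\,\bm\omega_{<g},\bm Y_{B_0},\dots,\bm Y_{B_{g-1}},E_g,\dots,E_{G-1}\bigr).
\]
We have to bound $H_G$. Fix $g<G$, write $B=B_g$, and let $O$ collect the variables in the above conditioning other than $E_g$. Then
\[
H_g=H(\bm X|O)-\beta H(\bm X_B|O),\qquad
H_{g+1}=H(\bm X|O)-I(\bm X;\bm Y_B|O,\omega_g),
\]
because $\omega_g$ is independent of $(\bm X,O)$.

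For $i\in B$, let $O_i=(O,\bm X_{B\cap[i]})$. Given $O_i$, the index $j_i$ is uniform and independent of $X_i$. We may therefore apply~\eqref{eq:mix} to the conditional law of $X_i$ given $O_i$. With the chain rule, this gives
\begin{align*}
I(\bm X;\bm Y_B|O,\omega_g)
&\ge\sum_{i\in B}I(X_i;\bm Y_B|O_i,\omega_g)
\ge\sum_{i\in B}I(X_i;Y_i|O_i,\omega_g)\\
&\ge\sum_{i\in B}\bigl(\beta H(X_i|O_i)-\delta\bigr)
=\beta H(\bm X_B|O)-|B|\delta.
\end{align*}
Hence $H_{g+1}\le H_g+|B|\delta$, and $H_G\le H_0+n'\delta$.

The variables $E_0,\dots,E_{G-1}$ determine $\bm X$ unless fewer than $Gk/n'\le G(\beta-\Delta)$ of them are unerased. By Hoeffding's inequality, this has probability at most $e^{-2G\Delta^2}$. Thus $H_0\le n'me^{-2G\Delta^2}$.
\end{proof}

\subsection{Replacing the Random Choices by Shifts}

\begin{lemma}\label{lem:shift}
Let $0<R<\beta\le1$ and $\Delta=(\beta-R)/2$, and let $n$ be sufficiently large in terms of $R$ and $\beta$. Suppose that $\mathcal S$ is $(\beta,\delta)$-mixing for $W$, that $2\le\sigma^G\le\sqrt n$, and that $k\le\lceil Rn\rceil$. Then the equivocation of the $(\mathcal S,G)$-addressed code over $W$ is at most
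\begin{equation}\label{eq:equiv}
n\bigl(me^{-2G\Delta^2}+\delta\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $n'=G(\lfloor n/G\rfloor-\sigma^G)$. Since $G\le\log_2n$, we have $n'=n-o(n)$. So $k/n'\le R+\Delta=\beta-\Delta$ for large $n$.

For $\bm\omega\in[\sigma]^G$, let $w=\sum_g\omega_g\sigma^g$. The positions $i+Gw$, $i\in[n']$, all lie in $[n]$. Discarding the outputs outside this window cannot decrease the equivocation. At position $i+Gw$, the transmitted symbol is
\[
\varphi_{j(i+Gw)}\bigl(\tilde u(\alpha^i)\bigr),\qquad\text{where }\tilde u(x)=u(\alpha^{Gw}x).
\]
The map $u\mapsto\tilde u$ permutes the polynomials of degree less than $k$. Hence the law of $\bm X=(\tilde u(\alpha^i))_{i\in[n']}$ does not depend on $\bm\omega$. Any $k$ components of $\bm X$ determine $\tilde u$, and therefore determine $u$ once $\bm\omega$ is fixed. Moreover, for $i=g+Gt$, formula~\eqref{eq:address} gives
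\[
j(i+Gw)\equiv\omega_g+\Bigl\lfloor\sigma^{-g}\Bigl(t+\sum_{g'<g}\omega_{g'}\sigma^{g'}\Bigr)\Bigr\rfloor\pmod\sigma,
\]
which has the form~\eqref{eq:tri}. The equivocation of the addressed code is therefore at most the conditional entropy in Lemma~\ref{lem:hybrid} for each fixed value of $\bm\omega$. Averaging over $\bm\omega$ proves~\eqref{eq:equiv}.
\end{proof}

\subsection{Construction of Mixing Lists}

Lemma~\ref{lem:shift} requires a short list. To pass to the FER, we will also need $\delta$ to be much less than one digit per symbol. We give two constructions.

\begin{lemma}\label{lem:affine}
If $I(W)>0$, there is $\zeta=\zeta(W)<1$ such that, in every $\ell$-tower basis, the list $\mathcal S_\ell$ is $\bigl(I(W)-(\log5)/\ell,\ 3m\zeta^\ell\bigr)$-mixing for $W$.
\end{lemma}

\begin{proof}
First let $X$ take values in $\F_Q$, with law $P$. Let $(s,b)$ be uniform on $\F_Q^*\times\F_Q$, let $U=sX+b$, and let $Y$ be the output for the $\ell$ digits of $U$. The pair $(U,Y)$ is independent of $X$.

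Let $L(y|z)$ be the density of the output for input $z\in\F_Q$ with respect to the law of $Y$. Then $\sum_zL(y|z)=Q$. Writing $L=L(Y|U)$, we have
\[
L\le Q,\qquad\E\log L=\ell I(W),\qquad\E L^{-1/2}=\zeta^\ell.
\]
Here $\zeta$ is the average Bhattacharyya coefficient between a row of $W$ and the mean of its rows. Since $I(W)>0$, we have $\zeta<1$.

Put $\mu(x)=\max\{P(x),1/Q\}$, so that $\sum_x\mu(x)\le2$. Given $(X,U,Y)$ and $x\ne X$, the point $sx+b$ is uniform on $\F_Q\setminus\{U\}$. The conditional mean of $L(Y|sx+b)$ is thus at most $Q/(Q-1)\le2$. Bounding entropy by cross entropy, and then using Jensen's inequality, we get
\[
H(X|Y,s,b)\le\E\log\frac{\sum_x\mu(x)L(Y|sx+b)}{\mu(X)L}\le\E f(-\log\mu(X)),
\]
where $f(t)=\E\log(1+4p^t/L)$.

The function $f$ is nonnegative and convex, so $f(t)\le f(0)+tf(\ell)/\ell$ on $[0,\ell]$. The inequality $\ln(1+z)\le\sqrt z$ gives $f(0)\le3\zeta^\ell$. The bound $L\le Q$ gives $f(\ell)\le\ell(1-I(W))+\log5$. Finally, $-\log\mu(X)$ lies in $[0,\ell]$ and has mean at most $H(X)$. Therefore
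\begin{equation}\label{eq:block}
I(X;Y|s,b)\ge\bigl(I(W)-(\log5)/\ell\bigr)H(X)-3\zeta^\ell.
\end{equation}

Now let $X=\sum_jX_j\eta_j\in\F_q$ with $X_j\in\F_Q$. The map~\eqref{eq:Sl} sends each $X_j$ to $sX_j+b$. Let $Y_j$ be the corresponding output. The chain rule gives
\[
I(X;\bm Y|s,b)\ge\sum_jI(X_j;Y_j|\bm X_{<j},s,b).
\]
Applying~\eqref{eq:block} to the conditional laws and summing completes the proof.
\end{proof}

The second construction works in every basis and has bounded size. We use the following quantization. For $\tau>0$, partition the probability simplex on $\F_p$ into $A=A(p,\tau)$ convex cells, on each of which the entropy varies by at most $\tau$. Replace each channel output by the cell that contains its posterior under a uniform input. This gives a degraded channel with $A$ outputs, and it lowers $I(W)$ by at most $\tau$.

\begin{lemma}\label{lem:small}
Fix rational numbers $0<\beta<I_1\le1$. There are constants $c_2>0$ and $2\le\sigma\le10/(I_1-\beta)$ with the following property. For all sufficiently large $m$ and every basis, one can compute in deterministic time $q^{O(1)}$ a list of $\sigma$ maps $x\mapsto sx$ that is $(\beta,q^{-c_2})$-mixing for $\overline W$, simultaneously for all $W$ with $I(W)\ge I_1$.
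\end{lemma}

\begin{proof}
Let $\tau=(I_1-\beta)/5$, $r=\lceil\log_2(1/\tau)\rceil$ and $\sigma=2^r$. The multipliers in the list will be the $2^r$ subset products of elements $\gamma_1,\dots,\gamma_r\in\F_q^*$. By quantization and data processing, we may assume that $W$ has output alphabet $[A]$ and that $I(W)\ge I_1-\tau$.

\emph{Step 1: Two ways to combine noises.}
A \emph{noise} is a random pair $\mathsf Z=(Z,\Sigma)$, where $Z\in\F_q$ and $\Sigma$ takes finitely many values. For $X$ independent of $\mathsf Z$, put
\[
J(X;\mathsf Z)=H(X|X+Z,\Sigma)=H(Z|X+Z,\Sigma).
\]
Let $\mathsf Z_0=(-U,W(U))$, with $U$ uniform on $\F_q$. Then $H(X|\overline W(X))=J(X;\mathsf Z_0)$, because $X-U$ is the negative of the shift used by $\overline W$.

Given a noise $\mathsf Z$, an element $\gamma\ne0$ and a bit $b$, take independent copies $(Z',\Sigma')$ and $(Z'',\Sigma'')$ of $\mathsf Z$. Set $\bm\Sigma=(\Sigma',\Sigma'')$ and $D=Z'+(-1)^b\gamma^{-1}Z''$, and define
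\[
\mathsf Z^{(b,\gamma)}=\begin{cases}(D,\bm\Sigma),&b=0,\\ (Z',(\bm\Sigma,D)),&b=1.\end{cases}
\]
We claim that every $X$ satisfies
\begin{equation}\label{eq:double}
J(X;\mathsf Z)+J(\gamma X;\mathsf Z)\le bH(X)+J(X;\mathsf Z^{(b,\gamma)})+(1-b)H(Z'|D,\bm\Sigma).
\end{equation}

For $b=1$, observing $(X+Z',\bm\Sigma,D)$ is equivalent to observing both $(X+Z',\Sigma')$ and $(\gamma X+Z'',\Sigma'')$. These two observations are independent given $X$. Their joint mutual information with $X$ is therefore at most the sum of the separate ones, which is~\eqref{eq:double}.

For $b=0$, let $O=(X+D,\bm\Sigma)$. By independence, the left side of~\eqref{eq:double} equals
\[
H(Z'|O,Z'')+H(Z''|O,Z').
\]
This is at most $H(Z',Z''|O)\le H(D|O)+H(Z'|D,\bm\Sigma)$, which is the right side.

\emph{Step 2: The choice of the bits.}
Put $h_0=1-I_1+3\tau$. For $1\le t\le r$, let $b_t=1$ if $2h_{t-1}+\tau\ge1$, and let $b_t=0$ otherwise. Put $h_t=2h_{t-1}+\tau-b_t\ge0$. Since $h_t+\tau=2(h_{t-1}+\tau)-b_t$, we have
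\begin{equation}\label{eq:bits}
\sum_{t=1}^rb_t2^{-t}\le h_0+\tau.
\end{equation}
Define $\mathsf Z_t=\mathsf Z_{t-1}^{(b_t,\gamma_t)}$. Once $\gamma_1,\dots,\gamma_t$ are fixed, $\mathsf Z_t$ is a function of $2^t$ independent samples of $\mathsf Z_0$, and this function does not depend on $W$. Let $e_t$ be the last term of~\eqref{eq:double} at step $t$.

\emph{Step 3: The choice of the $\gamma_t$.}
We construct the $\gamma_t$ together with sets $T_t(y)\subseteq\F_q$ of size at most $q^{h_t}$, indexed by the values $y$ of the second component of $\mathsf Z_t$. The first component will belong to the corresponding set except with a small probability $\delta_t$. None of the choices will depend on $W$.

We identify $\F_q$ with $\F_p^m$ and use the method of types~\cite{CK}. There are at most $M=(m+1)^{pA}$ joint types on $\F_p^m\times[A]^m$. Let $T_0(y)$ be the union of those conditional type classes given $y$ that have at most $q^{h_0-\tau}$ elements. For large $m$, we have $M\le q^\tau$, so $|T_0(y)|\le q^{h_0}$.

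A class of empirical conditional entropy $h$ has at most $q^h$ elements. The $m$ digit pairs of $\mathsf Z_0$ are independent and identically distributed, with conditional entropy at most $h_0-2\tau$. By uniform continuity of conditional entropy and Hoeffding's inequality, the failure probability of $T_0$ is at most some $\delta_0=q^{-\Omega(1)}$, uniformly in $W$.

Suppose that step $t-1$ is complete. Fix the $2^t$ samples, and with them two copies $(Z',\Sigma')$ and $(Z'',\Sigma'')$ of $\mathsf Z_{t-1}$. For $\gamma\ne0$, form $D$ as in Step~1 with $b=b_t$, and let
\[
F=\bigl\{z'\in T_{t-1}(\Sigma'):\ z'+(-1)^{b_t}\gamma^{-1}z''=D\text{ for some }z''\in T_{t-1}(\Sigma'')\bigr\}.
\]
Put $\lambda_t=q^{2h_{t-1}+\tau-1}$. Call the samples \emph{bad for $\gamma$} if
\[
Z'\in T_{t-1}(\Sigma'),\qquad Z''\in T_{t-1}(\Sigma''),\qquad |F|>\max\{1,\lambda_t\}.
\]
Assume the first two conditions, so that $Z'\in F$. A pair $(z',z'')$ with $z'\ne Z'$ satisfies the equation $z'-Z'=(-1)^{b_t}\gamma^{-1}(Z''-z'')$ for at most one $\gamma$. Hence the mean of $|F|-1$ over $\gamma\in\F_q^*$ is at most
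\[
q^{2h_{t-1}}/(q-1)\le2q^{-\tau}\lambda_t.
\]
The third condition implies $|F|-1\ge|F|/2>\lambda_t/2$. By Markov's inequality, any fixed samples are bad for at most a fraction $4q^{-\tau}$ of all $\gamma$.

Let $P_*$ be the law on $\F_p^m\times[A]^m$ that picks a joint type uniformly and then picks a uniform pair of that type. Choose $\gamma_t$ to minimize the probability that $2^t$ independent samples from $P_*$ are bad. The minimum is at most $4q^{-\tau}$. For every $W$, the law of $\mathsf Z_0$ is constant on each joint type class, and so it is pointwise at most $MP_*$. The true probability of bad samples is therefore at most $4M^{2^t}q^{-\tau}$. Put
\[
\delta_t=2\delta_{t-1}+4M^{2^t}q^{-\tau}.
\]
Except with probability at most $\delta_t$, both copies lie in their sets and $|F|\le\max\{1,\lambda_t\}$. There are two cases.
\begin{itemize}
\item If $b_t=1$, then $\lambda_t=q^{h_t}\ge1$ and $e_t=0$. Let $T_t(\bm\Sigma,D)$ be $F$ if $|F|\le\lambda_t$, and let it be empty otherwise.
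\item If $b_t=0$, let $T_t(\bm\Sigma)=T_{t-1}(\Sigma')+\gamma_t^{-1}T_{t-1}(\Sigma'')$, which has size at most $q^{h_t}$. Here $\lambda_t<1$, so $F=\{Z'\}$ except with probability at most $\delta_t$. Since $F$ is a function of $(\bm\Sigma,D)$, Fano's inequality bounds $e_t$ by $m\delta_t$ plus the binary entropy of $\delta_t$, once $\delta_t\le1/2$.
\end{itemize}
In both cases, $T_t$ fails with probability at most $\delta_t$. Since $r$ is fixed and $M$ is polynomial in $m$, all the $\delta_t$ are $q^{-\Omega(1)}$. Hence $e_t\le q^{-c_2}$ for some $c_2>0$ and all large $m$.

Each $\gamma_t$ is found by enumerating $q-1$ candidates and at most $(qA^m)^{2^r}=q^{O(1)}$ tuples of samples. The sets $T_t$ can be tabulated in time $q^{O(1)}$ as well. All thresholds are fixed rational powers of $q$, so the comparisons can be made exactly.

\emph{Step 4: Iteration.}
Fix $X$. Let $J_t$ be the average of $J(sX;\mathsf Z_t)$ over the $2^{r-t}$ subset products $s$ of $\gamma_{t+1},\dots,\gamma_r$. Applying~\eqref{eq:double} to each $sX$ gives
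\[
J_{t-1}\le\tfrac12\bigl(b_tH(X)+J_t+e_t\bigr).
\]
Since $J_r\le H(X)$, we conclude from~\eqref{eq:bits} that
\[
J_0\le(h_0+\tau+2^{-r})H(X)+q^{-c_2}\le(1-\beta)H(X)+q^{-c_2}.
\]
This is~\eqref{eq:mix} for $\overline W$.
\end{proof}

\subsection{From Equivocation to Frame Error Rate}

The bound~\eqref{eq:equiv} will be $o(n)$, but it will not tend to zero. An additional outer code, as in~\cite{Zhang}, would take us outside the class of generalized RS codes, so we use the minimum distance instead. Let $W_\theta$ denote $W$ followed by an erasure of probability $\theta$. Then $I(W_\theta)=(1-\theta)I(W)$.

\begin{lemma}\label{lem:weak}
If $W$ has distinct rows, there is $\kappa>0$ with the following property. Let $0<\theta<1$, and let a $p$-ary code have minimum distance at least $d$ and equivocation $H_\theta$ over $W_\theta$. Then $\FER\le H_\theta/(\kappa\theta d)$ over $W$.
\end{lemma}

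\begin{proof}
Let $\bm X$ be the codeword and $\bm Y$ its output over $W$. Let $\mathcal E$ be the set of erased positions, and let $\bm Y_{\sim i}$ be $\bm Y$ without $Y_i$. For $i\notin B$, memorylessness gives $I(\bm X;Y_i|\bm Y_B)=I(\bm X;Y_i)-I(\bm Y_B;Y_i)$, which is nonincreasing in $B$. By the chain rule,
\begin{equation}\label{eq:exit}
H_\theta\ge I(\bm X;\bm Y_{\mathcal E}|\bm Y_{\mathcal E^c},\mathcal E)\ge\theta\sum_iI(X_i;Y_i|\bm Y_{\sim i}).
\end{equation}
By Pinsker's inequality and the triangle inequality, the mutual information of $W$ under an input law $\pi$ is at least
\[
\frac1{2\ln p}\sum_{x,x'}\pi(x)\pi(x')\|W(\cdot|x)-W(\cdot|x')\|_{\rm TV}^2\ge\kappa\Bigl(1-\sum_x\pi(x)^2\Bigr),
\]
where $\kappa>0$ because the rows are distinct.

Let $\bm X'$ be a fresh sample from the posterior law of $\bm X$ given $\bm Y$. Apply the last bound to the law of $X_i$ given $\bm Y_{\sim i}$. By Jensen's inequality,
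\[
I(X_i;Y_i|\bm Y_{\sim i})\ge\kappa\,\E\Bigl[1-\sum_x\Pr\{X_i=x|\bm Y\}^2\Bigr]=\kappa\Pr\{X_i\ne X_i'\}.
\]
Thus~\eqref{eq:exit} gives $H_\theta\ge\kappa\theta d\Pr\{\bm X\ne\bm X'\}$. The ML decoder does at least as well as the decoder that outputs $\bm X'$.
\end{proof}

For linear codes over symmetrized channels, the conclusion can be made much stronger. We use the bounded differences inequality~\cite{McD} in the following form. If a function $f$ of $N$ independent variables changes by at most $b$ when one variable changes, then $\E e^{\rho f}\le\exp(\rho\,\E f+\rho^2Nb^2/8)$.

\begin{lemma}\label{lem:strong}
Let $W$ be aperiodic, and let $0<I_1<I(W)$. There are a channel $W'$ with $I(W')>I_1$ and a constant $c_3>0$ with the following property. If a nonzero linear code in $\F_p^N$ has minimum distance at least $d$ and equivocation at most $c_3d^2/N$ over $\overline{W'}$, then
\[
\FER\le\exp(-c_3d^4/N^3)\qquad\text{over }\overline W.
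\]
\end{lemma}

\begin{proof}
Quantize $W$ so that its symmetric capacity remains above $I_1$. For each $e\ne0$, refine the quantizer by a set of outputs that shows $e$ is not a period. Then, with a small probability, replace the output by a uniform one. Degrading the channel cannot lower the FER. We may therefore assume that $W$ is aperiodic, has finitely many outputs, and has positive transition probabilities whose ratios lie in $[1/B,B]$ for some $B\ge2$. Choose $\theta_0>0$ with $I(W_{\theta_0})>I_1$, and put $W'=W_{\theta_0}$.

Over $\overline{W_\theta}$, the shifted input digits $U_j$ are independent and uniform. Let $Y_j$ be the outputs before erasure, and define
\[
\Lambda_j(e)=\frac{W(Y_j|U_j+e)}{W(Y_j|U_j)},\qquad
\Xi=\sum_{\bm c\ne\bm0}\ \prod_{j\text{ unerased}}\Lambda_j(c_j),
\]
where $\bm c$ runs over the code. The posterior probability of the transmitted codeword is $1/(1+\Xi)$. So the equivocation $H_\theta$ satisfies $H_\theta\ln p=\E_\theta\ln(1+\Xi)$.

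For $0<\rho\le1/2$, put $\Phi(\theta)=\E_\theta\,\Xi^\rho$. A decoding error requires $\Xi\ge1$, so $\FER\le\Phi(0)$. Changing $U_j$, $Y_j$ and the erasure indicator at one position changes $\ln(1+\Xi)$ by at most $2\ln B$. With $B_1=(\ln B)^2/2$, we obtain
\begin{equation}\label{eq:mgf}
\Phi(\theta_0)\le\exp\bigl(\rho H_{\theta_0}\ln p+B_1\rho^2N\bigr).
\end{equation}

Next we bound the growth of $\Phi$ from below. Let $\Xi_j$ be the sum $\Xi$ with position $j$ erased. Normalize its terms to a probability law on the nonzero codewords, and let $\pi_j$ be the resulting law of $c_j$. Put $L_j=\sum_e\pi_j(e)\Lambda_j(e)$ and $r_j=1-\pi_j(0)$. Differentiating with respect to the erasure probability of each position gives
\[
\Phi'(\theta)=\sum_j\E_\theta\bigl[\Xi_j^\rho(1-L_j^\rho)\bigr].
\]
Let $\E_j$ denote the average over $(U_j,Y_j)$, a pair that is independent of $(\Xi_j,\pi_j)$. We have $\E_jL_j=1$ and $0<L_j\le B$. Taylor's formula for $z^\rho$ at $z=1$ then gives
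\[
\E_j(1-L_j^\rho)\ge\frac{\rho}{4B^2}\,\E_j(L_j-1)^2\ge\frac{\rho\kappa_0}{4B^2}\,r_j^2,
\]
where $\kappa_0$ is the minimum of $\E_j\bigl(\sum_e\nu(e)\Lambda_j(e)-1\bigr)^2$ over all laws $\nu$ on $\F_p\setminus\{0\}$.

This minimum is positive. Otherwise the matrix $W$ would be a convex combination of its translates by nonzero elements. These translates have the same Euclidean norm as $W$. By strict convexity, one of them would equal $W$, contrary to aperiodicity.

Let $\tilde r_j$ be the probability that $c_j\ne0$ under the law obtained by normalizing the terms of $\Xi$. Then $\Xi_j\ge\Xi/B$ and $r_j\ge\tilde r_j/B^2$. Also $\sum_j\tilde r_j\ge d$, so $\sum_j\tilde r_j^2\ge d^2/N$. Put $\kappa=\min\{\kappa_0/(4B^7),B_1\}$. It follows that
\[
\Phi'(\theta)\ge\kappa\rho\,\frac{d^2}N\,\Phi(\theta).
\]
Integrating over $[0,\theta_0]$ and using~\eqref{eq:mgf}, we find
\[
\FER\le\exp\bigl(\rho H_{\theta_0}\ln p+B_1\rho^2N-\kappa\rho\theta_0d^2/N\bigr).
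\]
Suppose that $H_{\theta_0}\ln p\le\kappa\theta_0d^2/(2N)$, and take $\rho=\kappa\theta_0d^2/(4B_1N^2)\le1/4$. The exponent is then at most $-\kappa^2\theta_0^2d^4/(16B_1N^3)$. Any sufficiently small $c_3$ thus has the stated property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put
\begin{equation}\label{eq:par}
\varepsilon=C-R,\qquad I_1=C-\varepsilon/3,\qquad\beta=R+\varepsilon/3,\qquad\Delta=\varepsilon/6.
\end{equation}
Since $n<q$, the degree $m$ is large when $n$ is. The algorithm computes the list $\mathcal S$ of Lemma~\ref{lem:small}, which has $\sigma\le30/\varepsilon$ entries. It takes the largest $G$ with $\sigma^G\le\sqrt n$ and outputs the vector $\bm v$ in~\eqref{eq:address}. The maps in $\mathcal S$ are linear, so $\bm a=\bm0$. Set $c_0=\Delta^2/(3\ln\sigma)$. Since $G\ge(\ln n)/(2\ln\sigma)-1$, we have $e^{-2G\Delta^2}\le2n^{-3c_0}$.

Let $W$ be aperiodic with $I(W)\ge C$, and take $W'$ and $c_3$ from Lemma~\ref{lem:strong}. The list $\mathcal S$ is $(\beta,q^{-c_2})$-mixing for $\overline{W'}$. By Lemma~\ref{lem:shift} and the assumption $m\le n^{c_0}$, the equivocation over $\overline{W'}$ is at most
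\[
\frac nm\bigl(2m^2n^{-3c_0}+mq^{-c_2}\bigr)=o(n/m).
\]
The image is linear and has minimum distance at least $d=(1-R)n$, and $d^2/N=(1-R)^2n/m$. Hence Lemma~\ref{lem:strong} applies for large $n$. It gives~\eqref{eq:main} with $c=c_3(1-R)^4$. \qed

\subsection{Proof of Theorem~\ref{thm:closed}}

Choose $\beta$ with $R<\beta<I(W)$, and let $\Delta=(\beta-R)/2$. We have $\sigma^G\le p^{2\ell G}\le\sqrt n$. The hypotheses also give $\min\{\ell,G\}/\log m\to\infty$.

Let $V$ be any fixed channel with $I(V)>\beta$. By Lemmas~\ref{lem:affine} and~\ref{lem:shift}, the equivocation of the addressed code over $V$ is eventually at most
\begin{equation}\label{eq:closed}
N\bigl(e^{-2G\Delta^2}+3\zeta(V)^\ell\bigr)\le\frac nm\exp\bigl(-\Omega(\min\{\ell,G\})\bigr).
\end{equation}
Take $V=W_\theta$ with a small fixed $\theta>0$. Lemma~\ref{lem:weak} with $d=(1-R)n$ proves the first assertion.

Now suppose that $W$ is also symmetric. Take $W'$ from Lemma~\ref{lem:strong} with $I_1=\beta$, and let $V=\overline{W'}$. The equivocation over this channel does not depend on $\bm a$, so~\eqref{eq:closed} holds for the linear code $\mathscr C_k(\bm v,\bm0)$. Lemma~\ref{lem:strong} gives $\FER\le\exp(-\Omega(N/m^4))$ over $\overline W$. By symmetry, every coset has this same FER over $W$. \qed

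\subsection{Proof of Theorem~\ref{thm:mds}}

Use the parameters~\eqref{eq:par} and the multipliers $(s_j)_{j\in[\sigma]}$ from Lemma~\ref{lem:small}. Put $G=\lceil\Delta^{-2}\ln m\rceil$, and let $\mathcal V$ consist of the vectors
\[
v_i=s_{\omega_{i\bmod G}},\qquad\bm\omega\in[\sigma]^G.
\]
This list has $\sigma^G=m^{O(1)}$ entries.

Any $k=\lfloor Rn\rfloor+1$ symbols determine a codeword of $\mathscr C$. If $c_1$ is large enough, then $n'=G\lfloor n/G\rfloor$ satisfies $k/n'\le\beta-\Delta$. Put $\theta=\varepsilon/3$, so that $I(W_\theta)\ge I_1$. Apply Lemma~\ref{lem:hybrid} to the first $n'$ positions, with all $f_i=0$. The equivocation over $\overline{W_\theta}$, averaged over $\mathcal V$, is then at most $n(1/m+q^{-c_2})$.

The channel $\overline{W_\theta}$ is equivalent to $(\overline W)_\theta$, since the shift carries no information at an erased position. The channel $\overline W$ has distinct rows. Lemma~\ref{lem:weak} with $d=(1-R)n$ therefore bounds the average FER by $O(1/m)$. \qed

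\section{Conclusions}

On aperiodic channels, the coding theorem for generalized RS codes does not need random multipliers. For evaluation points in geometric progression over fields of polynomial size, and for any fixed gap to capacity, good multipliers can be computed in deterministic polynomial time in every basis. For suitable tower bases and channels with distinct rows, the multipliers and the coset have a closed form. The present method does not give an FER that is exponentially small in $N$, an explicit coset for asymmetric channels in an arbitrary basis, or an efficient decoder.

\end{document}
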